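Claude

*Autonomous unpublished manuscript*

*Functional analysis*

# The limits of acceleration for continuous generalized nonexpansive operators in Euclidean spaces

*Les limites de l'accélération pour les opérateurs non expansifs généralisés continus dans les espaces euclidiens*

**Abstract.** We ask how small the residual $\|x-Tx\|$ can be made with $N$ evaluations of a continuous operator $T$ on $\mathbb R^d$ that has a fixed point in the unit ball and satisfies $\|Tx-Ty\|\le\|x-y\|+\mu\|x-Tx\|$. Methods are deterministic, and bounds must be independent of $d$. We prove that the rate $N^{-1/2}$ can be improved if and only if $\mu<1$. In that case, a nested Halpern algorithm attains every exponent below $\frac12(1+\sqrt{1-\mu^2})$. The rate $N^{-1}$ of the nonexpansive case is unattainable for every $\mu>0$, and the optimal exponent is $1-\mu^2/8+O(\mu^{5/2})$ as $\mu\to0$.

## 1. Introduction

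Let $\mathcal H$ be a real Hilbert space and let $\mu\ge0$. An operator $T:\mathcal H\to\mathcal H$ is called *generalized nonexpansive* with constant $\mu$ if

$$\|Tx-Ty\|\le\|x-y\|+\mu\|x-Tx\|,\qquad\forall x,y\in\mathcal H.\tag{1}$$

This is the form in which Eslamian [4] uses condition (E) of García-Falset, Llorens-Fuster and Suzuki [5]. He proved the strong convergence of a parallel Halpern-type algorithm for demi-contractive operators, and applied it to split feasibility problems over the fixed point sets of operators satisfying (1) [4, Theorems 3.1 and 4.1]. His theorems give no rate. We ask what rate this algorithm, or any replacement for it, can have.

Let $\mathcal G_\mu(\mathbb R^d)$ be the set of continuous operators on the Euclidean space $\mathbb R^d$ that satisfy (1) and have a fixed point. A *method with $N$ evaluations* chooses points $x_1,\dots,x_{N+1}$. Each $x_j$ is an arbitrary deterministic function of $Tx_1,\dots,Tx_{j-1}$ and of $N,\mu,d$. Put

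$$\varepsilon_N(\mu)=\sup_d\ \inf_{\text{methods}}\ \sup_T\ \|x_{N+1}-Tx_{N+1}\|,\qquad \alpha(\mu)=\sup\{a:\varepsilon_N(\mu)=O(N^{-a})\},$$

where $T$ runs over the members of $\mathcal G_\mu(\mathbb R^d)$ with a fixed point in the closed unit ball.

The nonexpansive case was settled by Lieder's analysis [11] of Halpern's iteration [7] and by the matching lower bound of Park and Ryu [13].

**Theorem 1.1** ([11,13]). *For every $N\ge1$, $\varepsilon_N(0)=2/(N+1)$.*

For $\mu>0$, averaged iteration gives the familiar order $N^{-1/2}$ (Lemma 2.1); see [10] for quantitative results under condition (E). We know of no faster dimension-free rate for $\mathcal G_\mu$ in the literature. Bravo, Cominetti and Lee [2] optimized Halpern iterations for Lipschitz operators.

The work closest to ours is that of Diakonikolas [3]. She obtained the order $N^{-1}$ for self-maps of a convex set of diameter $D$ satisfying

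$$\|Tx-Ty\|\le\big(1+0.4\,D^{-1}\max\{\|x-Tx\|,\|y-Ty\|\}\big)\|x-y\|.$$

There the permitted expansion shrinks with $\|x-y\|$. In (1) it does not, so it can accumulate over all length scales. We show that this changes the exponent.

**Theorem 1.2.**

(i) *If $\mu\ge1$, then $(N+1)^{-1/2}\le\varepsilon_N(\mu)\le2N^{-1/2}$ for all $N\ge1$.*

(ii) *If $0\le\mu<1$, then $\alpha(\mu)\ge\frac12\big(1+\sqrt{1-\mu^2}\big)>\frac12$.*

(iii) *We have $\alpha(\mu)<1$ for every $\mu>0$, and*

$$\alpha(\mu)=1-\frac{\mu^2}{8}+O(\mu^{5/2})\qquad(\mu\to0).$$

The upper bounds on $\varepsilon_N$ are proved in Section 3. They rest on a variance inequality that we derive from Brouwer's theorem. The lower bounds are proved in Section 4. In Section 5, we pass to compact operators on Hilbert spaces and return to the problems of [4].

## 2. Preliminaries

We write $G=I-T$. Taking $x\in\mathrm{Fix}(T)$ in (1) shows that $T$ is quasi-nonexpansive. We use the identity

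$$\|(1-\lambda)x+\lambda y\|^2=(1-\lambda)\|x\|^2+\lambda\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.\tag{2}$$

**Lemma 2.1.** *For all $\mu\ge0$ and $N\ge1$, $\varepsilon_N(\mu)\le2N^{-1/2}$.*

**Proof.** Let $x_1=0$ and $x_{j+1}=\frac12(x_j+Tx_j)$. By (2), $\|x_{j+1}-p\|^2\le\|x_j-p\|^2-\frac14\|Gx_j\|^2$ for $p\in\mathrm{Fix}(T)$. Sum over $j\le N$ and return the evaluated point with the smallest residual. $\square$

**Lemma 2.2.** *Let $T\in\mathcal G_\mu(\mathbb R^d)$, $c\in\mathbb R^d$ and $\tau\ge1$. The equation $y=\tau^{-1}c+(1-\tau^{-1})Ty$ has a solution. Every solution satisfies*

$$c=Ty+\tau Gy,\qquad \|Gy\|\le2\tau^{-1}\operatorname{dist}(c,\mathrm{Fix}(T)),$$

*and, if $\mu\le1$, also $\|Gc\|\le2\tau\|Gy\|$.*

**Proof.** Let $p\in\mathrm{Fix}(T)$. The right-hand side of the equation maps the closed ball of center $p$ and radius $\|c-p\|$ into itself, so Brouwer's theorem gives a solution. The identity is a rearrangement of the equation.

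Any solution has $\|Ty-p\|\le\|y-p\|\le\|c-p\|$, which gives the first inequality. Finally,

$$\|Gc\|\le\|c-Ty\|+\|y-c\|+\mu\|Gy\|=(2\tau-1+\mu)\|Gy\|.\qquad\square$$

We fix any solution $y_\tau(c)$ and put $g_\tau(c)=Gy_\tau(c)$. These points appear only in the proofs; the algorithm does not compute them.

Random vectors in Sections 2 and 3 are defined on finite probability spaces. We write $\|X\|_2^2=\mathbb E\|X\|^2$ and $\langle X,Y\rangle_2=\mathbb E\langle X,Y\rangle$.

**Lemma 2.3.** *Let $T\in\mathcal G_\mu(\mathbb R^d)$ with $\mu<1$, and put $\beta=\mu/\sqrt{1-\mu^2}$. For a $\sigma$-field $\mathcal F$, write $\sigma(X)=\|X-\mathbb E[X|\mathcal F]\|_2$. Then every random vector $X$ satisfies $\sigma(TX)\le\sigma(X)+\delta$, and hence*

$$\sigma(TX)^2-\sigma(X)^2\le2\delta\,\sigma(TX),\tag{3}$$

*for each of the values*

$$\text{(a)}\quad\delta=\beta\,\big\|\mathbb E[GX|\mathcal F]\big\|_2,\qquad\qquad\text{(b)}\quad\delta=\frac{\mu}{\sqrt2}\,\|GX\|_2 .$$

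**Proof.** It suffices to treat trivial $\mathcal F$: the general case follows by conditioning on each atom and using Minkowski's inequality. For (b), apply (1) to $X$ and an independent copy, and take $L^2$ norms.

For (a), we may assume that $\theta=1-\sigma(X)/\sigma(TX)\in(0,1]$. Define $c$ by $\mathbb EX=\theta c+(1-\theta)\mathbb ETX$, and let $y=y_{1/\theta}(c)$. Then $\mathbb EX-y=(1-\theta)(\mathbb ETX-Ty)$. Together with the choice of $\theta$, this yields

$$\|X-y\|_2=(1-\theta)\|TX-Ty\|_2 .$$

By (1), it follows that $\theta\|TX-Ty\|_2\le\mu\|Gy\|$. Put $h=\theta\|\mathbb ETX-Ty\|=\|\mathbb EGX-Gy\|$. Squaring, we get

$$(\sigma(TX)-\sigma(X))^2+h^2\le\mu^2(\|\mathbb EGX\|+h)^2 .$$

Since $\max_h\{\mu^2(u+h)^2-h^2\}=\beta^2u^2$, this proves (a). Inequality (3) follows from $A^2-B^2\le2A(A-B)$. $\square$

## 3. An algorithm and its rate of convergence

In this section, we nest Halpern iterations with constant anchor weights. Constant weights with restarts are used in [3], and geometrically increasing regularization is used for convex minimization in [1].

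Fix $q\in(1,2]$ and integers $k,n\ge2$, and put $Q=q^{k-1}$. A *round* receives a pair $(c,\tau)$ with $\tau\ge nQ$. It sets $\tau_0=1$ and

$$\tau_j=q^{j-k}\tau,\quad\theta_j=\tau_{j-1}/\tau_j\quad(1\le j\le k),\qquad\ell_1=\lceil n\tau_1\rceil,\quad\ell_2=\dots=\ell_k=n.$$

Let $S_0=T$, and define $S_1,\dots,S_k$ recursively by

$$\begin{cases}w_1=w,\qquad w_{t+1}=\theta_jw+(1-\theta_j)S_{j-1}w_t,\\[1mm] S_jw=\dfrac1{\ell_j}\displaystyle\sum_{t=1}^{\ell_j}S_{j-1}w_t.\end{cases}\tag{4}$$

The round computes $S_kc$. In doing so, it evaluates $S_1$ at $n^{k-1}$ points. Among them it selects a point $c'$ minimizing $\|c'-S_1c'\|$, and it returns $(c',\tau/Q)$.

The *algorithm* starts from $(c^0,\tau^0)$ with $\tau^0\ge n$, performs rounds as long as $\tau\ge nQ$, and outputs the last $c$.

**Theorem 3.1.** *There are absolute constants $\mu_0\in(0,\frac12]$ and $C_0>0$ with the following property. Assume either*

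(a) *$0\le\mu<1$ and $\frac12(1-\sqrt{1-\mu^2})<\kappa<\frac12$, or*

(b) *$0<\mu\le\mu_0$ and $\kappa=\mu^2/8+C_0\mu^{5/2}$.*

*Then there are $q,k,n,C$, depending only on $\mu$ and $\kappa$, such that for every $d$ and every $T\in\mathcal G_\mu(\mathbb R^d)$, the algorithm makes at most $C\tau^0$ evaluations and its output satisfies*

$$\|c-Tc\|\le C\,(\tau^0)^{\kappa-1}\operatorname{dist}(c^0,\mathrm{Fix}(T)).$$

**Proof.** A round costs at most $2n^k\tau/Q$ evaluations, so the total cost is at most $2n^k\tau^0/(Q-1)$. We shall choose the parameters so that every round satisfies

$$\|g_{\tau/Q}(c')\|\le Q^\kappa\|g_\tau(c)\|.\tag{5}$$

The theorem follows by iterating (5) and applying Lemma 2.2 to the initial pair and to the final pair, for which $1\le\tau<nQ$. We always take $n$ so large that $\mu+2k/n<1$.

*Step 1. Comparison with $y_\tau$.* Take any $y\in\mathbb R^d$, and put

$$r=\|Gy\|,\qquad c_j=Ty+\tau_jGy,\qquad\nu_j=\mu+2j/n.$$

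We claim that

$$\|S_jw-Ty\|\le\|w-c_j\|+\nu_j\tau_jr,\qquad\forall w\in\mathbb R^d.\tag{6}$$

For $j=0$, this is (1). Assume it for $j-1$. Since $c_{j-1}=\theta_jc_j+(1-\theta_j)Ty$, induction on $t$ shows that the points in (4) satisfy

$$\|w_t-c_{j-1}\|\le\|w-c_j\|+\big(\nu_{j-1}+(1-\theta_j)^{t-1}\big)(\tau_j-\tau_{j-1})r.\tag{7}$$

Therefore

$$\|S_{j-1}w_t-Ty\|\le\|w-c_j\|+\big(\nu_{j-1}+(1-\theta_j)^{t-1}\big)\tau_jr.$$

Averaging and using $\ell_j\theta_j\ge n/2$ proves (6).

The choice $y=y_{\tau_j}(w)$ gives $c_j=w$, and hence

$$\big\|\tau_j^{-1}(w-S_jw)-g_{\tau_j}(w)\big\|\le\nu_k\|g_{\tau_j}(w)\|.\tag{8}$$

Now take $y=y_\tau(c)$, so that $c_k=c$. By (7), each point at which the round evaluates $S_j$ is within $2(\tau-\tau_j)r$ of $c_j$. Together with (6), this shows that all arguments and values occurring in the round lie in the ball of center $Ty$ and radius $2\tau r$.

If $r=0$, then $c'=c\in\mathrm{Fix}(T)$, and (5) holds. Otherwise we rescale so that $r=1$. Below, $O(\cdot)$ and $o(1)$ refer to $n\to\infty$ with $\mu,q,k$ fixed. They are uniform in $d$, $T$, $c$ and $\tau\ge nQ$.

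*Step 2. An orthogonal decomposition.* Choose independent uniform indices $t_j\in\{1,\dots,\ell_j\}$. Let $W_k=c$, and let $W_{j-1}$ be the point $w_{t_j}$ in the computation of $S_jW_j$. Let $\mathbb E_j$ be conditional expectation given $t_{j+1},\dots,t_k$. The operators $\Delta_j=\mathbb E_{j-1}-\mathbb E_j$ are mutually orthogonal projections in $L^2$. Put

$$X=W_0,\qquad Z_j=S_jW_j=\mathbb E_jTX,\qquad U_j=\mathbb E_jGX,$$

$$\zeta_j=\tau_j^{-1}\Delta_jTX,\qquad\eta_j=\Delta_jGX,\qquad a_j=\|U_j\|_2^2,\qquad b_j=\|\zeta_j\|_2^2 .$$

The lists $(w_1,\dots,w_{\ell_j})$ and $(w_2,\dots,w_{\ell_j+1})$ differ, up to order, in one entry. They lie in a ball of radius $O(\tau_1)$. Comparing their means and variances, we obtain

$$\mathbb E_jW_{j-1}=\theta_jW_j+(1-\theta_j)Z_j+O(\tau_1/\ell_j),\tag{9}$$

$$\|W_{j-1}-\mathbb E_jW_{j-1}\|_2^2=(\tau_j-\tau_{j-1})^2b_j+O(\tau_1^2/\ell_j).\tag{10}$$

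Since $\ell_j\tau_{j-1}\ge n\tau_1$, induction on $j$ using (9) gives, pointwise,

$$U_j=\tau_j^{-1}(W_j-Z_j)+O(1/n).\tag{11}$$

In particular, $a_j$ and $b_j$ are $O(1)$ for $j\ge1$. From (8), (11) and the choice of $c'$, we have

$$\sqrt{a_k}\le1+\mu+o(1),\qquad\|g_{\tau/Q}(c')\|\le\frac{\sqrt{a_1}}{1-\mu}+o(1).\tag{12}$$

For $j\ge2$, (11) gives

$$\eta_j+q\zeta_j=\tau_{j-1}^{-1}(W_{j-1}-\mathbb E_jW_{j-1})+o(1).$$

By (10), the norm of this vector is at most $(q-1)\sqrt{b_j}+o(1)$. Consequently, for $j\ge2$ and up to additive errors $o(1)$,

$$\sqrt{b_j}\le\|\eta_j\|_2\le(2q-1)\sqrt{b_j},\qquad\|\eta_j+\zeta_j\|_2\le2(q-1)\sqrt{b_j},\qquad-\langle\eta_j,\zeta_j\rangle_2\ge b_j.\tag{13}$$

*Step 3. Proof of (5) in case (a).* For $1\le i\le k$, we have

$$\|\Delta_iTX\|_2^2-\|\Delta_iX\|_2^2\ge2\tau_i(b_i-o(1)).$$

For $i=1$, this follows from (10) and $\tau_1\ge n$. For $i\ge2$, the left-hand side equals $-2\tau_i\langle\eta_i,\zeta_i\rangle_2-\|\eta_i\|_2^2$, and we use (13) and $\tau_i\ge n$.

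Sum over $i\le j$ and apply Lemma 2.3(a) with the conditional expectation $\mathbb E_j$. This yields

$$m_j\le\beta\sqrt{a_jv_j}+o(1),\qquad\text{where}\quad m_j=\sum_{i=1}^jq^{i-j}b_i,\quad v_j=\sum_{i=1}^jq^{2(i-j)}b_i.\tag{14}$$

For large $n$, we have $a_k\le4$. Since $v_k\le m_k$, (14) gives $m_k\le4\beta^2+o(1)$. Orthogonality and (13) give

$$a_j\le4+(2q-1)^2\sum_{i>j}b_i+o(1).\tag{15}$$

Fix $\kappa'$ with $\frac12(1-\sqrt{1-\mu^2})<\kappa'<\kappa$. Put $\gamma=q^{2\kappa'}\in(1,q)$ and $B=\sum_{i=1}^k\gamma^{i-k}b_i$. Summing geometric series, we find

$$\sum_{j=1}^k\gamma^{j-k}m_j\ge\frac{B-m_k}{1-\gamma/q},\qquad\sum_{j=1}^k\gamma^{j-k}v_j\le\frac{B}{1-\gamma/q^2},$$

$$\sum_{j=1}^k\gamma^{j-k}a_j\le\frac{(2q-1)^2(B+4)}{\gamma-1}+o(1).$$

Hence (14), the Cauchy–Schwarz inequality and $\sqrt{B(B+4)}\le B+2$ imply

$$B-4\beta^2\le\Lambda(B+2)+o(1),\qquad\Lambda=\frac{\beta(2q-1)(1-\gamma/q)}{\sqrt{(\gamma-1)(1-\gamma/q^2)}}.$$

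As $q\downarrow1$, $\Lambda$ tends to $\beta s/\sqrt{1-s^2}$, where $s=1-2\kappa'<\sqrt{1-\mu^2}$. This limit is less than $1$, so we may fix $q$ with $\Lambda<1$.

For each $k$ and all sufficiently large $n$, we now have $B\le(4\beta^2+3)/(1-\Lambda)$. By (15), also $a_1\le5+9Q^{2\kappa'}B$. Thus (12) gives $\|g_{\tau/Q}(c')\|\le C'Q^{\kappa'}$, with $C'$ independent of $k$. Choose $k$ so that $Q^{\kappa-\kappa'}\ge C'$, and then choose $n$. This proves (5).

*Step 4. Proof of (5) in case (b).* Let $0<\mu\le\frac12$, $q=1+\mu$ and $L=\ln Q$. Put

$$Y=y_{\tau_1}(W_1),\qquad V=GY,\qquad A=\|V\|_2,\qquad e=V-\tau_1^{-1}(W_1-Z_1).$$

Then $TY=Z_1-\tau_1e$, and $Y$ does not depend on $t_1$. By (8) and (11),

$$A=O(1),\qquad\|e\|_2\le\mu A+o(1),\qquad V=U_1+e+o(1).\tag{16}$$

In particular, $\sqrt{a_1}\le(1+\mu)A+o(1)$. Define

$$\xi_i=\tau_i^{-1}\Delta_iTY=\zeta_i-\frac{\tau_1}{\tau_i}\Delta_ie\quad(2\le i\le k),\qquad\Xi=\sum_{i=2}^k\xi_i .$$

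We have

$$\Delta_iV+\xi_i=\eta_i+\zeta_i+(1-\tau_1/\tau_i)\Delta_ie+o(1).$$

Also, (13) gives $\sum_{i\ge2}b_i\le a_1+o(1)$. By orthogonality and (13),

$$\|V-\mathbb EV+\Xi\|_2\le2\mu\sqrt{a_1}+\|e\|_2+o(1)\le4\mu A+o(1).\tag{17}$$

Apply Lemma 2.3(b) to $Y=TY+V$ with the conditional expectation $\mathbb E_j$, and divide (3) by $2\tau_j$. Since $A^2/\tau_j=o(1)$, we obtain, for $2\le j\le k$,

$$-\sum_{i=2}^jq^{i-j}\langle\Delta_iV,\xi_i\rangle_2\le\frac{\mu A}{\sqrt2}\Big(\sum_{i=2}^jq^{2(i-j)}\|\xi_i\|_2^2\Big)^{1/2}+o(1).$$

Add these inequalities, with weight $1-1/q$ for $j<k$ and weight $1$ for $j=k$. Each inner product receives total weight $1$. Using the Cauchy–Schwarz inequality and

$$\frac{(1-1/q)^2}{1-q^{-2}}=\frac{q-1}{q+1}\le\frac12\ln q,$$

we get

$$-\langle V-\mathbb EV,\Xi\rangle_2\le\mu A\big(\tfrac12\sqrt L+1\big)\|\Xi\|_2+o(1).$$

Together with (17), this gives $\|\Xi\|_2\le\mu A(\frac12\sqrt L+5)+o(1)$. A second use of (17) gives

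$$\|V-\mathbb EV\|_2\le\omega A+o(1),\qquad\omega=\mu\big(\tfrac12\sqrt L+9\big).$$

By (12) and (16), $\|\mathbb EV\|\le1+\mu+\mu A+o(1)$.

Choose $k$ so that $\mu^{-3/2}\le L\le\mu^{-3/2}+1$. If $\mu_0$ is small enough, then $\omega^2+\mu^2\le\frac12$. From $A^2=\|\mathbb EV\|^2+\|V-\mathbb EV\|_2^2$, we obtain

$$A\big(\sqrt{1-\omega^2}-\mu\big)\le1+\mu+o(1).$$

Thus (12) yields

$$\|g_{\tau/Q}(c')\|\le\frac{(1+\mu)^2}{(1-\mu)(\sqrt{1-\omega^2}-\mu)}+o(1).$$

Both $\omega^2-\mu^2L/4$ and $\omega^4$ are at most an absolute constant times $\mu$. The logarithm of the fraction is therefore at most $\mu^2L/8+C_1\mu$, with $C_1$ absolute. Since $\mu\le\mu^{5/2}L$, (5) holds for large $n$ with $C_0=C_1+1$. $\square$

## 4. Lower bounds

In this section, the operator is chosen while the method runs, following the resisting oracle technique of [12]. We put $n=N+1$ and treat the output $x_n$ as one more query.

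### 4.1. No acceleration for $\mu\ge1$

**Theorem 4.1.** *For every method with $N$ evaluations on $\mathbb R^{2n}$, there is $T\in\mathcal G_1(\mathbb R^{2n})$, with a fixed point of norm $1$, such that $\|x_n-Tx_n\|=n^{-1/2}$.*

**Proof.** Let $\epsilon=n^{-1/2}$, and let $e_1,\dots,e_n$ be orthonormal. Put $C_0=\mathbb R^{2n}$. For $1\le j\le n$ and $j-1<s\le j$, put

$$C_s=\{x:\ \langle x,e_i\rangle\ge\epsilon\ \text{ for } i<j,\quad\langle x,e_j\rangle\ge\epsilon+\ln(s-j+1)\}.$$

These closed convex sets decrease with $s$, and $s\mapsto\operatorname{dist}(x,C_s)$ is continuous on $[0,n]$. Let $s(x)$ be the first $s$ at which this distance equals $\epsilon$, or $n$ if there is no such $s$. Define $Tx$ as the metric projection of $x$ onto $C_{s(x)}$. The unit vector $\epsilon\sum_ie_i$ is a fixed point.

If $s(x)=s(y)$, then $\|Tx-Ty\|\le\|x-y\|$. Suppose that $s(x)<s(y)$. Then $\|Gx\|=\epsilon\ge\|Gy\|$ and $Ty\in C_{s(x)}$. Hence

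$$\|Tx-Ty\|\le\|x-Ty\|\le\|x-y\|+\min\{\|Gx\|,\|Gy\|\}.$$

This proves (1) with $\mu=1$. In the same case, $\langle Gx,Tx-Ty\rangle\ge0$, so

$$\tfrac12\|Gx-Gy\|^2\le\langle Gx,Gx-Gy\rangle\le\langle Gx,x-y\rangle\le\epsilon\|x-y\|.$$

Thus $T$ is continuous.

When the method produces $x_j$, choose $e_j$ orthogonal to $x_j,e_1,\dots,e_{j-1}$. Then $\operatorname{dist}(x_j,C_j)\ge\epsilon$. Therefore $s(x_j)\le j$, the answer $Tx_j$ depends only on $e_1,\dots,e_j$, and $\|Gx_j\|=\epsilon$. $\square$

### 4.2. A polynomial loss for every $\mu>0$

We first construct an infinite-dimensional operator with positive minimal displacement in the sense of Goebel [6]. It combines a shift, as in Kakutani's example [9], with a Gaussian kernel embedding in the manner of Schoenberg [14].

**Lemma 4.2.** *Let $0<a<b$, $\delta>0$ and $\chi(t)=\sqrt{t+b^2}-\sqrt{t+a^2}$. There are a linear isometry $A$ of $\ell^2$ into itself and a map $\Psi:\ell^2\to(A\ell^2)^\perp$ such that, for all $w,w'\in\ell^2$,*

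$$\langle\Psi w,\Psi w'\rangle=\delta\chi(\|w-w'\|^2),\qquad\|w-Aw-\Psi w\|^2\ge\frac{\delta^2}{4+2\delta/a}\,\ln\frac b{4a}.$$

**Proof.** We have $\delta\chi(t)=\int_0^\infty e^{-st}M(ds)$ for the finite positive measure

$$M(ds)=\frac{\delta}{2\sqrt\pi}\big(e^{-sa^2}-e^{-sb^2}\big)s^{-3/2}\,ds.$$

Write $\ell^2=\bigoplus_{j\ge0}\mathcal K_j$, with every $\mathcal K_j$ infinite-dimensional, and let $w_j$ denote the components of $w$. Let $\xi$ be the isonormal Gaussian process on $\ell^2$, realized on $\mathbb R^{\mathbb N}$ with the standard Gaussian product measure $\mathbb P$. Regard $\mathcal L=L^2(M\otimes\mathbb P;\mathbb C)$ as a real separable Hilbert space, and put

$$\Phi w=\exp\big(\mathrm i\sqrt{2s}\,\xi(w)\big).$$

Then $\langle\Phi w,\Phi w'\rangle=\delta\chi(\|w-w'\|^2)$.

For $j\ge0$, let $\Pi_j$ be the orthogonal projection of $\mathcal L$ onto the functions of $s$ and of the restriction of $\xi$ to $\bigoplus_{i<j}\mathcal K_i$. These projections increase to the identity. Put $t_j=\sum_{i\ge j}\|w_i\|^2$. By independence, $|\Pi_j\Phi w|=e^{-st_j}$, and hence

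$$\|\Pi_j\Phi w\|^2=\delta\chi(2t_j)=\int_{t_j}^\infty g,\qquad g(t)=\frac{\delta}{\sqrt{2t+a^2}}-\frac{\delta}{\sqrt{2t+b^2}}.$$

The function $g$ is positive, decreasing and bounded by $\delta/a$.

Set $\Pi_{-1}=0$, $\mathcal K_{-1}=\{0\}$ and $t_{-1}=\infty$. Choose a linear isometry $J:\ell^2\oplus\mathcal L\to\ell^2$ that maps $\mathcal K_{j-1}\oplus(\Pi_j-\Pi_{j-1})\mathcal L$ into $\mathcal K_j$ for each $j\ge0$. Define $Aw=J(w,0)$ and $\Psi w=J(0,\Phi w)$. The $j$th component of $Aw+\Psi w$ has squared norm

$$\|w_{j-1}\|^2+\int_{t_j}^{t_{j-1}}g .$$

Let $\vartheta=g/(2+g)$ and $\vartheta_j=\vartheta(t_j)$. The function $\vartheta$ decreases, so $\vartheta_{j+1}\ge\vartheta_j$. In the $j$th component, apply the inequality

$$\|u-v\|^2\ge\vartheta_j\|v\|^2-\frac{\vartheta_j}{1-\vartheta_j}\|u\|^2$$

with $u=w_j$. Summing over $j$ gives

$$\begin{aligned}\|w-Aw-\Psi w\|^2&\ge\sum_{j\ge0}\vartheta_j\int_{t_j}^{t_{j-1}}g-\sum_{j\ge0}\frac{\vartheta_j^2}{1-\vartheta_j}(t_j-t_{j+1})\\&\ge\int_0^\infty\Big(\vartheta g-\frac{\vartheta^2}{1-\vartheta}\Big)=\int_0^\infty\frac{g^2}{4+2g}.\end{aligned}$$

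Direct integration gives $\int_0^\infty g^2=\delta^2\ln\frac{(a+b)^2}{4ab}\ge\delta^2\ln\frac b{4a}$, which completes the proof. $\square$

Finite-dimensional compressions of this operator can have points of small displacement, where (1) permits little expansion. We therefore use one compression for each range of scales, and switch off its nonlinear part wherever the coarser ranges have small residual.

**Theorem 4.3.** *Let $\mu>0$, and put*

$$K=4e^{1/\mu},\qquad\Gamma=\Big(1+\frac{\mu}{4(1+\mu)(1+3\mu)}\Big)^{1/2},\qquad\kappa_-(\mu)=\frac{\ln\Gamma}{\ln(K\Gamma)}>0.$$

*For every $N\ge1$, there is $d\le3n(2+\log_4n)$ with the following property. For every method with $N$ evaluations on $\mathbb R^d$, there is a $(1+\mu)$-Lipschitz operator $T\in\mathcal G_\mu(\mathbb R^d)$, with a fixed point in the unit ball, such that*

$$\|x_n-Tx_n\|\ge\tfrac1{24}\,n^{-1+\kappa_-(\mu)}.$$

**Proof.** *Step 1. The operator.* Put $\nu=\mu/(1+\mu)$, $\lambda_0=1/(4n)$ and $a_l=K^{-l}/6$ for $l\ge0$. For $l\ge1$, put

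$$r_l=\tfrac13\lambda_0\Gamma^{l-1},\qquad\lambda_l=\frac{r_l}{4a_l}=\tfrac12\lambda_0K^l\Gamma^{l-1},\qquad\delta_l=4\nu a_l .$$

Note that $\lambda_l\delta_l=\nu r_l$. Let $m\ge0$ be the largest index with $\lambda_m\le\frac12$. Then $4^m\le4n$. We work in $E_0\oplus\dots\oplus E_m$, where each $E_l=\mathbb R^{3n}$, and write $x=(x^0,\dots,x^m)$.

Let $A_l,\Psi_l,\chi_l$ be given by Lemma 4.2 for $(a,b,\delta)=(a_l,a_{l-1},\delta_l)$. In Step 3, we shall choose orthonormal vectors $e_1,\dots,e_{2n}\in E_0$ and linear isometries $\iota_l:E_l\to\ell^2$.

The component $0$ of $T$ is a standard chain contraction (compare [8,13]):

$$(Tx)^0=(2n)^{-1/2}e_1+(1-\lambda_0)\sum_{i=1}^{2n-1}\langle x^0,e_i\rangle e_{i+1}.\tag{18}$$

Its fixed point is $p=(2n)^{-1/2}\sum_{i=1}^{2n}(1-\lambda_0)^{i-1}e_i$, and $\|p\|\le1$. Put $H_0(x)=\lambda_0(x^0-p)$, so that $\|H_0(x)\|\le\|(Gx)^0\|$. For $l=1,\dots,m$, define successively

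$$R_l(x)=\Big(\sum_{i<l}\|H_i(x)\|^2\Big)^{1/2},\qquad\phi_l(x)=\min\{1,R_l(x)/r_l\},$$

$$H_l(x)=\lambda_l\Big(x^l-\iota_l^*\big(A_l\iota_lx^l+\phi_l(x)\Psi_l(\iota_lx^l)\big)\Big),\qquad(Tx)^l=x^l-H_l(x).\tag{19}$$

At $(p,0,\dots,0)$, all the $H_l$ and $\phi_l$ vanish, so this point is fixed. Moreover,

$$r_l\phi_l(x)^2\le R_l(x)\le\|Gx\|.\tag{20}$$

*Step 2. Verification of (1).* Fix $x,y$, and write $\Delta F=F(x)-F(y)$ and $\rho_l=\|x^l-y^l\|$. Put $h_a(\rho)=\sqrt{\rho^2+a^2}-a$ and

$$\psi_l(\rho)=\chi_l(0)-\chi_l(\rho^2)=h_{a_l}(\rho)-h_{a_{l-1}}(\rho).$$

The function $\psi_l$ is increasing, with $0\le\psi_l\le\chi_l(0)\le a_{l-1}$ and $\psi_l(\rho)\le\rho^2/(2a_l)$. Lemma 4.2 and the inequality

$$2\phi_l(x)\phi_l(y)\le2(1+\mu)\phi_l(x)^2+\frac{(\Delta\phi_l)^2}{2\mu}$$

give

$$\begin{aligned}\lambda_l\big\|\phi_l(x)\Psi_l(\iota_lx^l)-\phi_l(y)\Psi_l(\iota_ly^l)\big\|^2&=\nu r_l\big(\chi_l(0)(\Delta\phi_l)^2+2\phi_l(x)\phi_l(y)\psi_l(\rho_l)\big)\\&\le2\mu r_l\phi_l(x)^2\psi_l(\rho_l)+r_la_{l-1}(\Delta\phi_l)^2 .\end{aligned}$$

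The ranges of $A_l$ and $\Psi_l$ are orthogonal, $\|\iota_l^*\|\le1$, and $(\Delta\phi_l)^2\le r_l^{-2}\sum_{i<l}\|\Delta H_i\|^2$. Thus (2) and $\lambda_l\le\frac12$ yield

$$\|(\Delta T)^l\|^2\le\rho_l^2-\frac{\|\Delta H_l\|^2}{2\lambda_l}+2\mu r_l\phi_l(x)^2\psi_l(\rho_l)+\frac{a_{l-1}}{r_l}\sum_{i<l}\|\Delta H_i\|^2 .$$

By (18), we also have $\|(\Delta T)^0\|^2\le\rho_0^2-\lambda_0^{-1}\|\Delta H_0\|^2$.

Add these inequalities. The positive coefficients of $\|\Delta H_i\|^2$ sum to

$$\sum_{l>i}\frac{a_{l-1}}{r_l}\le\frac{2a_i}{r_{i+1}}.$$

The right-hand side equals $1/\lambda_0$ for $i=0$, and is at most $1/(2\lambda_i)$ for $i\ge1$. These terms are therefore absorbed, and

$$\|Tx-Ty\|^2\le\|x-y\|^2+2\mu\sum_{l=1}^mr_l\phi_l(x)^2\psi_l(\rho_l).\tag{21}$$

With $\rho=\|x-y\|$, telescoping gives

$$\sum_{l=1}^m\psi_l(\rho_l)\le\sum_{l=1}^m\psi_l(\rho)=h_{a_m}(\rho)-h_{a_0}(\rho)\le\rho .$$

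By (20) and (21), $\|Tx-Ty\|^2\le\rho^2+2\mu\rho\|Gx\|$, which implies (1). Also, $r_l\psi_l(\rho_l)\le2\lambda_l\rho_l^2\le\rho_l^2$. Hence (21) shows that $T$ is Lipschitz with constant $\sqrt{1+2\mu}\le1+\mu$.

*Step 3. Choice of the $e_i$ and $\iota_l$.* Initially, each $\iota_l$ is defined on $\{0\}$. When the method produces $x_j$, we proceed as follows.

- Choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to $x_1^0,\dots,x_j^0$.
- For each $l\ge1$, extend $\iota_l$ isometrically so that its domain contains $x_j^l$. Extend it again so that its range contains $z_j^l=A_l\iota_lx_j^l+\Psi_l(\iota_lx_j^l)$. This adds at most two dimensions.
- In component $0$, answer by (18) with the sum restricted to $i<j$. In component $l\ge1$, answer $(1-\lambda_l)x_j^l+\lambda_l\iota_l^{-1}z_j^l$.

After $x_n$, complete the orthonormal family with $e_{n+1},\dots,e_{2n}$ orthogonal to all the $x_j^0$. Extend each $\iota_l$ isometrically to $E_l$.

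We check that the resulting $T$ agrees with all the answers. In component $0$, this holds because $x_j^0\perp e_i$ for $i\ge j$. The last $n$ coordinates of $p$ are at least $\frac12(2n)^{-1/2}$, so $\|x_j^0-p\|^2\ge\frac18$. Therefore $R_1(x_j)\ge r_1$.

Suppose that $R_l(x_j)\ge r_l$ for some $l\le m$. Then $\phi_l(x_j)=1$, so (19) agrees with the answer in component $l$. Since $z_j^l$ lies in the range of $\iota_l$, Lemma 4.2 gives

$$\|H_l(x_j)\|^2=\lambda_l^2\|\iota_lx_j^l-z_j^l\|^2\ge\frac{\nu^2r_l^2}{\mu(4+8\nu)}=(\Gamma^2-1)r_l^2 .$$

Hence $R_{l+1}(x_j)\ge r_{l+1}$, where $R_{m+1}$ is defined by the same formula as the other $R_l$. By induction, all the answers are correct, and $\|Gx_n\|\ge r_{m+1}$.

Finally, $\lambda_{m+1}>\frac12$ means that $(K\Gamma)^m>(K\lambda_0)^{-1}$. Write $\kappa=\kappa_-(\mu)$. Since $K^\kappa\le\Gamma\le2$, we get

$$r_{m+1}=\tfrac13\lambda_0(K\Gamma)^{m\kappa}\ge\tfrac16\lambda_0^{1-\kappa}\ge\tfrac1{24}n^{\kappa-1}.\qquad\square$$

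**Proof of Theorem 1.2.** Part (i) follows from Lemma 2.1 and Theorem 4.1, since $\mathcal G_1\subset\mathcal G_\mu$ for $\mu\ge1$.

For large $N$, Theorem 3.1 with $c^0=0$ and $\tau^0=N/C$ gives $\varepsilon_N(\mu)=O(N^{\kappa-1})$. Case (a) proves (ii). Case (b) gives $\alpha(\mu)\ge1-\mu^2/8-C_0\mu^{5/2}$ for small $\mu$.

Theorem 4.3 gives $\alpha(\mu)\le1-\kappa_-(\mu)<1$ for every $\mu>0$. As $\mu\to0$, we have $\ln\Gamma=\mu/8+O(\mu^2)$ and $\ln(K\Gamma)=1/\mu+O(1)$. Thus $\kappa_-(\mu)=\mu^2/8+O(\mu^3)$, which proves (iii). $\square$

**Remark 4.4.** We have not determined the exact value of $\alpha(\mu)$ for a fixed $\mu\in(0,1)$, and the lower bounds are proved only for deterministic methods. The constants in Theorem 3.1 may be very large, so that theorem establishes attainable exponents and makes no claim of practical efficiency.

## 5. Applications

### 5.1. Compact operators on a Hilbert space

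Call an operator *compact* if it is continuous and maps bounded sets to relatively compact sets.

**Theorem 5.1.** *Let $\mathcal H$ be an infinite-dimensional real Hilbert space. Define $\varepsilon_N(\mu)$ and $\alpha(\mu)$ using deterministic methods on $\mathcal H$ and compact operators that satisfy (1) and have a fixed point in the unit ball. Then all conclusions of Theorem 1.2 hold.*

**Proof.** The upper bounds use finite dimension only in Lemma 2.2, where Schauder's theorem replaces Brouwer's.

For the lower bounds, identify $\mathbb R^d$ with a subspace of $\mathcal H$, and let $P$ be the orthogonal projection onto it. If $T\in\mathcal G_\mu(\mathbb R^d)$, then $TP$ is compact, has the same fixed points as $T$, and satisfies

$$\|x-TPx\|\ge\|Px-TPx\|.$$

Hence $TP$ satisfies (1). A method with queries $x_j$ for $TP$ induces a method with queries $Px_j$ for $T$, whose residual is no larger. Theorems 4.1 and 4.3 now apply. $\square$

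### 5.2. Split feasibility and systems of variational inequalities

Theorem 4.1 of [4] concerns the problem of finding $x\in\bigcap_{i=1}^m\mathrm{Fix}(T_i)$ with $A_ix\in Q_i$ for all $i$. Here the $T_i$ are generalized nonexpansive, the $A_i$ are bounded and linear, and the $Q_i$ are closed and convex. Theorem 3.1 of [4] finds a common fixed point at which given inverse strongly monotone operators $F_i$ all vanish.

**Theorem 5.2.** *Let $\mathcal H$ be infinite-dimensional, $m,N\ge1$ and $\mu>0$. Consider a deterministic method for either problem that accesses $T_1$ through at most $N$ evaluations. There is an instance with a solution in the unit ball, and with all $T_i$ continuous and satisfying (1), on which the output $x$ satisfies*

$$\|x-T_1x\|\ge\begin{cases}\frac1{24}(N+1)^{-1+\kappa_-(\mu)},&0<\mu<1,\\[1mm](N+1)^{-1/2},&\mu\ge1.\end{cases}$$

**Proof.** Take $T_2=\dots=T_m=I$. In the first problem, let each $Q_i$ be the whole space. In the second, let each $F_i=0$. Take for $T_1$ the operator $TP$ from the proof of Theorem 5.1, with $T$ given by Theorem 4.3 if $\mu<1$ and by Theorem 4.1 if $\mu\ge1$. $\square$
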